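\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\N{\mathcal N}
\def\e{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\KL{\mathrm{KL}}

\title{Stochastic Approximation Is Provably Slower than Sample Average Approximation for Wasserstein Barycenters: A Tight Unconditional Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population Wasserstein barycenter can be computed by Stochastic Approximation (SA), which discards each random measure after using it, or by Sample Average Approximation (SAA), which keeps the sample. Dvinskikh compared upper bounds for particular implementations and concluded that the SAA can be the faster one. We prove this against all SA methods. For measures on $n$ points, every one-pass method that carries $\widetilde O(n)$ bits from one measure to the next needs $\widetilde\Omega(n^2/\e^2)$ operations to reach accuracy $\e$. The bound is unconditional, holds for metric costs, allows any number of measures, and is attained by stochastic mirror descent. More generally, we determine up to subpolynomial factors how the number of accesses to the cost matrix depends on the memory. At moderate precision the SAA needs only $n^{2+o(1)}/\e$ operations, so the two approaches are polynomially separated.

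The main step is an information bound for estimation from masked noisy observations, which does not involve optimal transport.
\end{abstract}

\section{Introduction}

Let $C$ be a symmetric non-negative $n\times n$ cost matrix. For $p,q$ in the probability simplex $\Delta_n$, let $U(p,q)$ be the set of their couplings and let $W(p,q)=\min_{\pi\in U(p,q)}\la C,\pi\ra$. The population Wasserstein barycenter (WB) problem is
\begin{equation}\label{eq:wb}
\min_{p\in\Delta_n} W(p)\triangleq \E_{q\sim\PP}W(p,q),
\end{equation}
where the distribution $\PP$ is known only through independent draws. We write $p^*$ for a solution. We take $\|C\|_\infty=O(1)$; for other scales, replace $\e$ by $\e/\|C\|_\infty$.

\textbf{Background on the SA and the SAA.}
An SA method updates a few vectors with each new measure and then forgets that measure. The SAA stores $q_1,\dots,q_m$ and minimizes a regularized empirical objective. Both reach accuracy $\e$ with $m=O(\e^{-2}\log n)$ measures, so the question is which takes less time. The SA has been favored for convex problems since \cite{NJLS}. For \eqref{eq:wb}, Dvinskikh \cite{D} obtained $\widetilde O(n^3/\e^2)$ operations for the SA and, using \cite{DT}, $\widetilde O(n^2/\e^5)$ for the SAA. She concluded that the ranking can be reversed.

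Upper bounds cannot settle this. Indeed, the transport solver of \cite{BLN} lowers the first estimate to $\widetilde O(n^2/\e^2)$, which puts the SA ahead again. The data occupy only $\widetilde O(n^2+n/\e^2)$ numbers, so a better SA method might be much faster still, for example by looking at a small part of $C$ for each measure. We prove that no such method exists.

\subsection{Contribution and Related Work}

\textbf{The complexity of the SA.}
Our main result is Theorem~\ref{th:lower}. A one-pass method that keeps $kn$ bits between measures needs at least
\[
\frac{n^2}{\e^2\,k^{1+o(1)}\log^{O(1)}n}
\]
operations. The bound counts only the entries of $C$ that are read and the measures that are drawn, and for this count it is tight. For polylogarithmic $k$ it determines the total complexity of the SA, which is $\widetilde\Theta(n^2/\e^2)$. To our knowledge, no lower bound exceeding the size of the data was known for this class of methods.

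\textbf{The SA against the SAA.}
To complete the separation, we solve the entropy-regularized SAA problem of \cite{D} in $n^{2+o(1)}/\e$ operations when $\e\ge n^{-1/25}$. The algorithm combines $\ell_\infty$ trust regions, as used for matrix scaling in \cite{CMTV}, with rectangular matrix multiplication \cite{LG}. Other SA methods for \eqref{eq:wb} appear in \cite{TGD}. Recent comparisons of the two approaches for general convex problems concern sample size \cite{CLY,BL}; see the survey \cite{Survey}.

\textbf{Lower bounds with limited memory.}
The closest result that we know is the trade-off of Chakraborty, Kamma and Larsen \cite{CKL} for exact Boolean matrix--vector products with a read-only matrix. There every query must be answered. Here the method gives a single approximate answer, and it may skip measures, use parts of them, or postpone the work on them. Other trade-offs with memory concern the number of samples \cite{Raz,GKR} or of gradient calls \cite{MSSV}.

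\textbf{Techniques.}
We hide a large table of signs in the cost matrix. Each measure carries weak evidence about the barycenter, masked by products of table entries. Such masks come from bounded-storage cryptography \cite{Maurer}. The embedding uses Ruzsa--Szemer\'edi graphs \cite{RS} and routing networks, as do streaming lower bounds for matching and reachability \cite{GKK,CKP}. We cut the computation into epochs as in \cite{BC}. The new step shows that an epoch yields information proportional to the memory times the \emph{square} of the signal strength, however long the epoch lasts. For independent masks, a bound of this type is due to Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS}. Our masks are strongly dependent. We handle them with the help of the partition of \cite{GPW} and the Fourier decomposition of \cite{FK}.

\subsection{Preliminaries}

\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log n$. Logarithms are natural unless marked otherwise, and $n$ exceeds a sufficiently large absolute constant. The element-wise product is $\odot$. For a finite set $A$, the symbol $\E_A$ denotes the uniform average. For $f:\{\pm1\}^I\to\mathbb R$, let $\N_\rho f(x)=\E f(x\odot\eta)$, where the $\eta_i$ are independent signs of mean $\rho$. We use the hypercontractive inequality $\|\N_\rho f\|_2\le\|f\|_{1+\rho^2}$ for the uniform measure \cite{OD}.

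\begin{definition}\label{def:sa}
A \emph{one-pass method with memory $S$} keeps a state of $S$ bits, initially independent of $C$ and $\PP$. At step $\tau$ it receives $\tau$ and a new measure $q^\tau$, reads entries of $C$ adaptively, and writes a new state. The state also records whether the method has stopped. Computation and scratch memory within a step are unrestricted, and a random tape is available throughout. The output is any function of the last state, the tape and $C$.

The \emph{cost} is the worst-case number of reads plus measures drawn. The method is \emph{$\e$-accurate} on a class of problems if $W(p)-W(p^*)\le\e$ with probability at least $2/3$ on each of them. An \emph{SA method} is a one-pass method with $S=\widetilde O(n)$.
\end{definition}

The cost is a lower bound on the number of operations. The definition covers stochastic gradient and mirror descent, with averaging, momentum or proximal steps and with any inner solver, when iterates are stored to polylogarithmic precision. Element-wise functions of $C$, such as the Gibbs kernel, need no memory.

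\subsection{Paper Organization}

Section~\ref{sec:masked} proves the information bound. Section~\ref{sec:entropic} solves the entropy-regularized empirical problem. Section~\ref{sec:ot} proves the upper and lower bounds for \eqref{eq:wb} and compares the two approaches.

\section{Estimation from Masked Observations}\label{sec:masked}

Put $L=\lceil\log_2n\rceil$, $h=44L$ and $\Lambda=3SL$. Let positive integers $S,K,t,\ell,m$ and a number $\rho$ satisfy
\begin{equation}\label{eq:par}
10hK\le\ell\le n\le S,\qquad ht\le n,\qquad t\ell\ge70h\Lambda,\qquad m\le n^4,\qquad 1/n\le\rho\le1/4.
\end{equation}
A \emph{table} $s$ is a matrix of signs with $\ell$ columns and $ht$ rows. The rows form $h$ groups of size $t$. Let $I=[m]\times[K]$, so that $|I|\le n^5$. The following objects are independent and uniform:
\begin{itemize}
\item a table $s$ and an unknown vector $\theta\in\{\pm1\}^K$;
\item a row $r_{\tau j}$ from group $j$, for each step $\tau\in[m]$ and each $j\in[h]$;
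\item a column $c_{ij}$, for each $i\in I$ and each $j\in[h]$.
\end{itemize}
We call the $r_{\tau j}$ and $c_{ij}$ the \emph{addresses}. For $i=(\tau,a)$, define the mask and the observation by
\begin{equation}\label{eq:obs}
\chi_i(s)=\prod_{j=1}^h s(r_{\tau j},c_{ij}),\qquad z_i=\theta_a\,\chi_i(s)\,\eta_i,
\end{equation}
where the $\eta_i$ are independent signs of mean $\rho$. For $U\subseteq I$, put $\chi_U=\prod_{i\in U}\chi_i$.

A \emph{reader} is a deterministic algorithm that keeps $S$ bits between steps. At step $\tau$ it receives $\tau$, the addresses of this step and the block $z_\tau=(z_{\tau,a})_{a\in[K]}$. It may read entries of $s$. We cut its run into \emph{epochs}. An epoch ends after the first step in which the number of distinct entries read during the epoch exceeds $S$, or after step $m$.

\begin{theorem}\label{th:info}
Let $Z$ be the state of a reader after $J$ epochs, or its final state if there are fewer. Then the conditional mutual information satisfies
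\[
\mathrm I(\theta;Z\mid s,\ \mathrm{addresses})\le17J\rho^2\Lambda .
\]
\end{theorem}

One unmasked observation carries information of order $\rho^2$. The theorem thus says that an epoch is worth $O(S\log n)$ unmasked observations.

\subsection{Regular Sets of Tables}

Partial knowledge of the table confines it to a set. We split this set into parts on which a few masks are known and the others look independent.

\begin{definition}
For given addresses, a nonempty set $A$ of tables is \emph{regular} if there is $O\subseteq I$ with $|O|\le3\Lambda$ such that each $\chi_i$, $i\in O$, is constant on $A$, and
\begin{equation}\label{eq:reg}
|\E_A\chi_U|\le n^{-8|U|}\qquad\text{for all }U\subseteq I\setminus O\text{ with }1\le|U|\le14\Lambda .
\end{equation}
\end{definition}

A set $H$ of rows \emph{covers} step $\tau$ if it contains at least $h/4$ of $r_{\tau1},\dots,r_{\tau h}$. The row addresses are \emph{spread} if every $H$ with $|H|\le t$ covers at most $|H|$ steps. For such an $H$, the probabilities of the events $r_{\tau j}\in H$, $j\in[h]$, sum to at most one. Hence a given step is covered with probability at most $1/(h/4)!\le n^{-11}$. The row addresses therefore fail to be spread with probability at most
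\begin{equation}\label{eq:spread}
\sum_{d\ge1}n^d\,(n^4\cdot n^{-11})^{d+1}\le n^{-9}.
\end{equation}

\begin{lemma}\label{lm:partition}
Fix spread row addresses and a set $B$ of tables. For each choice of column addresses, $B$ can be partitioned into regular sets and a remainder so that, on average over the column addresses, the remainder contains at most a fraction $2^{1-4\Lambda}$ of all tables.
\end{lemma}

\begin{proof}
We work with sets $A$ of tables together with a set $\Phi$ of \emph{frozen} rows, which are constant on $A$. Call $A$ \emph{dense} if, for every set $H$ of unfrozen rows, each value of $s_H$ has probability at most $2^{-0.95\ell|H|}$ in $A$.

\emph{Step 1: restoring density.}
Any $A$ can be partitioned into dense sets as follows \cite{GPW}. Let $A'$ be the part not yet removed. Choose an inclusion-maximal set $H$ of unfrozen rows, possibly empty, for which some value of $s_H$ has probability at least $2^{-0.95\ell|H|}$ in $A'$. Remove the tables with this value, and freeze $H$ in the removed part. That part is dense by maximality.

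Let $\omega\le1$ be the fraction that a set occupies among all tables with the same frozen rows. Passing from $A$ to the removed part multiplies $\omega$ by at least $2^{\ell|H|/20}y$, where $y=|A'|/|A|$. For the part containing a uniform element of $A$, we have $\Pr(y\le x)\le x$. Hence $\E y^{-1/2}\le2$.

\emph{Step 2: fresh masks are nearly unbiased on a dense set.}
Fix a dense $A$ and a set $U$ with $1\le|U|\le14\Lambda$ whose indices lie in steps not covered by $\Phi$. Let $x=s\odot s'$ for independent uniform $s,s'\in A$, and let $\bar x(r)$ be the mean of row $r$ of $x$. Averaging over the column addresses of $U$ gives
\[
\E(\E_A\chi_U)^2=\E_x\prod_{(\tau,a)\in U}\prod_{j=1}^h\bar x(r_{\tau j}).
\]
Let $H$ be the set of unfrozen rows with $|\bar x(r)|>1/2$. By density and Hoeffding's inequality,
\[
\Pr(|H|\ge d)\le\bigl(n\cdot2^{\ell/20}\cdot2e^{-\ell/8}\bigr)^d\le2^{-\ell d/10}.
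\]
If $|H|=d\le t$, then all but $dK$ indices of $U$ lie in steps covered by neither $\Phi$ nor $H$. Each of these contributes a factor of modulus at most $2^{-h/2}$. By \eqref{eq:par},
\[
\E(\E_A\chi_U)^2\le2^{-h|U|/2}\sum_{d\ge0}2^{-\ell d/10+hKd/2}+2^{-\ell t/10}\le3\cdot2^{-h|U|/2}.
\]
Since $2^{-h/2}\le n^{-22}$, Markov's inequality gives
\begin{equation}\label{eq:fresh}
\Pr\bigl(|\E_A\chi_U|>n^{-8|U|}\bigr)\le(8n^5)^{-|U|}.
\end{equation}

\emph{Step 3: the partition.}
Start from $A=B$ and $\Phi=O=\emptyset$. Apply the following loop to every part.
\begin{enumerate}
\item[(a)] Restore density. Discard each resulting part with $|\Phi|>400\Lambda/\ell$.
\item[(b)] Let $U$ consist of the indices outside $O$ that lie in steps covered by $\Phi$. If there are none, \emph{search} for a set $U$ violating \eqref{eq:reg}. If there is no such set, stop. If the sets found by searching, including the present one, have total size above $2\Lambda$, discard the part.
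\item[(c)] Split the part according to the values $(\chi_i)_{i\in U}$, add $U$ to $O$, and return to (a).
\end{enumerate}
The row addresses are spread and $400\Lambda/\ell\le t$. Hence $|O|\le2\Lambda+400K\Lambda/\ell\le3\Lambda$ at all times. So the loop terminates, and every part on which it stops is regular.

\emph{Step 4: parts discarded in} (b).
Fix $s\in B$ and follow the part containing it. Fix also a candidate sequence $U_1,U_2,\dots$ of search results, of total size $u$. Run the loop with each search replaced by a test that the next candidate violates \eqref{eq:reg}. Before each test, this modified loop has examined column addresses only for indices in $O$. The other column addresses are still independent and uniform. By \eqref{eq:fresh}, all tests succeed with probability at most $(8n^5)^{-u}$.

There are at most $(2n^5)^u$ candidate sequences of total size $u$. Thus $s$ is discarded in (b) with probability at most $\sum_{u>2\Lambda}4^{-u}\le2^{-4\Lambda}$.

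\emph{Step 5: parts discarded in} (a).
Fix all addresses and follow a uniform $s\in B$. A split in (c) multiplies $\omega$ by a factor $y$ with $\E y^{-1/2}\le2^{|U|/2}$. Let $\nu\le|O|+1$ count the executions of (a). Together with Step 1, this shows that
\[
\omega^{-1/2}\,2^{\ell|\Phi|/40-\nu-|O|/2}
\]
is a supermartingale. It starts at $\omega_0^{-1/2}$, where $\omega_0$ is the fraction of all tables that lie in $B$. On a part discarded in (a), it is at least $2^{10\Lambda-1-4.5\Lambda}\ge2^{5\Lambda}$. These parts therefore contain at most a fraction $\omega_0^{1/2}2^{-5\Lambda}\le2^{-4\Lambda}$ of all tables.
\end{proof}

\subsection{A Second Moment Bound}

A \emph{program} is a function $f:\{\pm1\}^I\to\{0,1\}$ that can be computed by reading the $m$ blocks in order, with at most $2^\Lambda$ states between blocks. Put $\zeta=2^{-4\Lambda}$ and $\rho'=2\rho/(1+\rho^2)\le1/2$. The next lemma bounds a second moment at signal strength $\rho$ by a first moment at strength $\rho'$. This is useful because first moments are probabilities and sum to one.

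\begin{lemma}\label{lm:moment}
Let $A$ be regular and let $f$ be a program with uniform mean $\mu$. Then
\[
\E_A\bigl(\N_\rho f(\chi)\bigr)^2\le e^{15\rho^2\Lambda}\bigl(\mu\,\E_A\N_{\rho'}f(\chi)+7\zeta\bigr).
\]
\end{lemma}

\begin{proof}
Put $\delta=2n^{-3}$. The left-hand sides of \eqref{eq:reg} sum to at most $(1+n^{-8})^{|I|}-1\le\delta$. Let $P$ be a multilinear polynomial of degree at most $7\Lambda$ in the variables outside $O$. Expanding its square and using $2|xy|\le x^2+y^2$ gives
\begin{equation}\label{eq:poly}
\E_AP(\chi)^2\le(1+\delta)\|P\|_2^2 .
\end{equation}
For $\alpha\in\{\rho,\rho'\}$, define a function of the variables outside $O$, and its uniform mean, by
\[
g_\alpha=\E_{x_O}\Bigl[f(x)\prod_{i\in O}(1+\alpha x_i\chi_i)\Bigr],\qquad \mu_\alpha=\E g_\alpha .
\]
Here $x_O$ is uniform, and the $\chi_i$ take their constant values on $A$. Thus $g_\alpha$ is a convex combination of programs, and $\N_\alpha f(\chi)=\N_\alpha g_\alpha(\chi)$ on $A$.

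We first remove the high degrees, following \cite{FK}. Let $f'$ be a program in the variables outside $O$. Group its Fourier terms of degree above $6\Lambda$ by the first block $\tau$ at which their accumulated degree exceeds $6\Lambda$. Their sum is then $\sum_{\tau,v}P_{\tau v}Q_{\tau v}$, where $v$ runs over the states after block $\tau$. Here $Q_{\tau v}$ indicates acceptance from $v$. The polynomial $P_{\tau v}$ consists of those Fourier terms of the indicator of reaching $v$ whose degree first exceeds $6\Lambda$ in block $\tau$.

The two factors use disjoint variables, and $0\le\N_\alpha Q_{\tau v}\le1$. The terms of $P_{\tau v}$ have degrees between $6\Lambda$ and $6\Lambda+K\le7\Lambda$, and $\|\N_\alpha P_{\tau v}\|_2\le2^{-6\Lambda}$. By \eqref{eq:poly}, the high-degree part of $\N_\alpha f'(\chi)$ has $L_2(A)$-norm at most $2m2^\Lambda2^{-6\Lambda}\le\zeta$. By convexity, the same holds for $g_\alpha$.

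For the low degrees, note that every Fourier coefficient of $g_\alpha$ has modulus at most $\mu_\alpha$. With \eqref{eq:reg}, this gives
\begin{equation}\label{eq:first}
\E_A\N_{\rho'}f(\chi)\ge(1-\delta)\mu_{\rho'}-\zeta .
\end{equation}
From \eqref{eq:poly}, hypercontractivity and $0\le g_\rho\le1$, we get
\[
\bigl(\E_A(\N_\rho f(\chi))^2\bigr)^{1/2}\le(1+\delta)\mu_\rho^{1/(1+\rho^2)}+\zeta\le(1+\delta)\zeta^{-2\rho^2}\mu_\rho+3\zeta .
\]
The last step treats the cases $\mu_\rho\ge\zeta^2$ and $\mu_\rho<\zeta^2$ separately. The left-hand side is at most one, so
\begin{equation}\label{eq:second}
\E_A(\N_\rho f(\chi))^2\le(1+\delta)^2\zeta^{-4\rho^2}\mu_\rho^2+6\zeta .
\end{equation}
Finally, $(1\pm\rho)^2=(1+\rho^2)(1\pm\rho')$, so the Cauchy--Schwarz inequality gives $\mu_\rho^2\le(1+\rho^2)^{|O|}\mu\mu_{\rho'}$. Substitute this and \eqref{eq:first} into \eqref{eq:second}. The resulting factor is at most $\exp(4\delta+(16\log2+3)\rho^2\Lambda)\le e^{15\rho^2\Lambda}$.
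\end{proof}

\subsection{Information Gained in an Epoch}

\begin{proof}[Proof of Theorem~\ref{th:info}]
We attach a \emph{record} $\xi$ to each epoch. It lists, in order, the positions and values of the first $S$ distinct entries read, or of all of them if there are fewer. If one more distinct entry is requested in step $\tau$, the record also contains $\tau$, the state before that step, and $z_\tau$. Otherwise it contains the final state. There are at most $2^\Lambda$ records. Given $s$ and the addresses, the record determines the step and the state at which the next epoch starts.

Fix $\theta$ and a starting step and state. Given the addresses, the epoch has record $\xi$ exactly when $s$ agrees with the list in $\xi$ and $f_\xi(\chi(s)\odot\eta)=1$. Here $f_\xi$ multiplies its input by the signs $\theta_a$, simulates the reader with answers taken from the list, and checks that the record is $\xi$. It is a program, because it needs only the reader's state and a pointer into the list. Its mean $\mu_\xi$ does not depend on $\theta$. For every $s$ and $\alpha\in[0,1]$,
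\begin{equation}\label{eq:one}
\sum_{\xi\text{ agreeing with }s}\N_\alpha f_\xi(\chi(s))=1 .
\end{equation}

On the records agreeing with $s$, define a reference law proportional to $\mu_\xi+2^{-2\Lambda}$. It does not depend on $\theta$. By \eqref{eq:one} with $\alpha=0$, its normalizing constant is at most $1+2^{-\Lambda}$. Let $D(s)$ be the Kullback--Leibler divergence of the true law of $\xi$ from this law, averaged over the addresses. Then
\[
D(s)\le\E[\log Y\mid s]+2^{-\Lambda}\le2\Lambda,\qquad Y\triangleq\frac{\N_\rho f_\xi(\chi(s))}{\mu_\xi+2^{-2\Lambda}} .
\]

We claim that $B=\{s:D(s)>16\rho^2\Lambda\}$ contains less than a fraction $2^{-3S}$ of all tables. Suppose not, and draw $s$ uniformly from $B$. Let $B_\xi$ consist of the tables in $B$ that agree with $\xi$. These sets do not depend on the addresses, so Lemma~\ref{lm:partition} applies to each of them. Let $\mathcal G$ be the event that the row addresses are spread and that $s$ lies in a regular part of $B_\xi$, for the record $\xi$ that occurs. By \eqref{eq:spread} and a union bound over records,
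\[
\Pr(\mathcal G^c)\le n^{-9}+2^\Lambda2^{3S}2^{1-4\Lambda}\le2n^{-9}.
\]
For fixed addresses with spread rows, Lemma~\ref{lm:moment} and \eqref{eq:one} with $\alpha=\rho'$ give
\[
\E[Y\mathbf 1_{\mathcal G}\mid\text{addresses}]
=\sum_\xi\sum_{A}\frac{|A|}{|B|}\,\frac{\E_A(\N_\rho f_\xi(\chi))^2}{\mu_\xi+2^{-2\Lambda}}
\le e^{15\rho^2\Lambda}(1+7\cdot2^{-\Lambda}),
\]
where $A$ runs over the regular parts of $B_\xi$. By Jensen's inequality and $\rho\ge1/n$,
\[
\E_BD(s)\le\log\bigl(\E[Y\mathbf 1_{\mathcal G}]+\Pr(\mathcal G^c)\bigr)+2\Lambda\Pr(\mathcal G^c)+2^{-\Lambda}\le16\rho^2\Lambda .
\]
This contradicts the definition of $B$ and proves the claim.

There are at most $m2^{S+K}$ choices of $\theta$ and of the start. So, outside a fraction $m2^{-S}$ of the tables, $D(s)\le16\rho^2\Lambda$ for all these choices at once.

Now apply the chain rule for conditional mutual information to the first $J$ records. Each term is at most the expected divergence from the reference law, because that law does not depend on $\theta$. An epoch starts after a stopping time, so the addresses and the noise from then on are fresh. Each term is therefore at most $16\rho^2\Lambda+2\Lambda m2^{-S}\le17\rho^2\Lambda$.
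\end{proof}

\section{Barycenters for Entropy-Regularized Optimal Transport}\label{sec:entropic}

In this section $\|C\|_\infty\le1$, $0<\e\le1$, and
\begin{equation}\label{eq:gamma}
\gamma=\frac{\e}{8\log n},\qquad m=\Bigl\lceil\frac{2}{\gamma\e}\Bigr\rceil .
\end{equation}

\subsection{Properties of the Regularized Cost}

Let $W_\gamma(p,q)=\min_{\pi\in U(p,q)}\{\la C,\pi\ra+\gamma\la\pi,\log\pi\ra\}$. Then $W-2\gamma\log n\le W_\gamma\le W$. With $G=\exp(-C/\gamma)$ taken element-wise, the semi-dual formula \cite{PC} reads
\begin{equation}\label{eq:semidual}
W_\gamma(p,q)=\gamma\la p,\log p\ra+\gamma\la q,\log q\ra+\max_{v\in[0,1]^n}\Bigl\{\la v,q\ra-\gamma\bigl\la p,\log\bigl(G(q\odot e^{v/\gamma})\bigr)\bigr\ra\Bigr\}.
\end{equation}
Every vector $\gamma\log(Gb)$ with $b\ge0$, $b\ne0$, has oscillation at most one. An optimal $-v$ has this form, which justifies the restriction to the box. For the same reason the last term of \eqref{eq:semidual} is convex and $\frac12$-Lipschitz in $p$ for the $\ell_1$-norm. So is $W(p,q)$.

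\subsection{The SAA Approach}

Let $\hat p$ be the minimizer of $\frac1m\sum_{i=1}^mW_\gamma(p,q_i)$ over $\Delta_n$. As in \cite{D}, arithmetic operations, exponentials and logarithms have unit cost.

\begin{theorem}\label{th:entropic}
Let $\e=\Omega(n^{-1/25})$. With probability at least $1-1/n$, one can find $p\in\Delta_n$ with $\|p-\hat p\|_1\le\e/2$ in $n^{2+o(1)}/\e$ operations.
\end{theorem}

\begin{proof}
For $v=(v_1,\dots,v_m)\in[0,1]^{mn}$, put $b_i=q_i\odot e^{v_i/\gamma}$ and
\[
\Psi(v)=\frac1m\sum_i\la v_i,q_i\ra-\gamma\log\sum_x\prod_i[Gb_i]_x^{1/m},\qquad [p(v)]_x\propto\prod_i[Gb_i]_x^{1/m}.
\]
The function $\Psi$ is concave. By \eqref{eq:semidual} and the minimax theorem, its maximum $\Psi^*$ is the optimal empirical value without the terms $\gamma\la q_i,\log q_i\ra$. Evaluating the braces in \eqref{eq:semidual} at $\hat p$ and $v_i$ gives
\[
\Psi^*-\Psi(v)\ge\gamma\,\KL(\hat p,p(v))\ge\tfrac\gamma2\|\hat p-p(v)\|_1^2 .
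\]
It thus suffices to reach a gap of $\e'=\gamma\e^2/8$. We have
\[
\nabla_i\Psi=\tfrac1m(q_i-b_i\odot Ga_i),\qquad a_i=p(v)/(Gb_i),\qquad b_i\odot Ga_i\in\Delta_n .
\]
In particular the initial gap is at most $2$. Differentiating the two nested log-sum-exp functions shows that $\Psi$ is $(2/\gamma)$-smooth in the $\ell_\infty$-norm.

We work in phases. A phase starting at $v^0$ maximizes $\Psi$, to within $\gamma\e'/2$, over the feasible points with $\|v-v^0\|_\infty\le\gamma$. This box contains $(1-\gamma)v^0+\gamma v^*$, where $v^*$ is a maximizer. A phase therefore turns a gap $\Delta$ into at most $(1-\gamma)\Delta+\gamma\e'/2$, and $\widetilde O(1/\e)$ phases suffice.

Within a phase we use the Frank--Wolfe method with steps $\alpha_j=2/(j+2)$. If gradients have $\ell_1$-error $O(\delta)$, its errors obey $\Delta_{j+1}\le(1-\alpha_j)\Delta_j+O(\gamma\alpha_j\delta+\gamma\alpha_j^2)$. Hence $\Delta_j=O(\gamma/j+\gamma\delta)$. So $O(1/\e')$ steps with $\delta=\Theta(\e')$ suffice. It is enough to know each entry of $Gb_i$ and $Ga_i$ to relative error $\delta$.

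During a phase, each vector $b$ to be multiplied by $G$ stays within a constant factor, entry by entry, of its exact value $b^0$ at $v^0$. Draw $y$ with probability $G_{xy}b^0_y/[Gb^0]_x$. Then $[Gb^0]_x\,b_y/b^0_y$ is unbiased for $[Gb]_x$ and lies within a constant factor of it. An average of $O(\delta^{-2}\log n)$ fresh draws has relative error at most $\delta$ with probability at least $1-n^{-10}$.

To make these draws, cut $G$ into blocks of side $N=\lceil\sqrt n\rceil$. At the start of the phase, multiply every block by the corresponding parts of all $b_i^0$, and then of all $a_i^0$. An $N\times N$ matrix can be multiplied by an $N\times N^{0.3}$ matrix in $N^{2+o(1)}$ operations \cite{LG}, and $m\le N^{0.3}$. So this takes $n^{2+o(1)}$ operations. A draw then costs $O(\sqrt n)$: choose a block, and then an entry in it.

All draws of a phase cost $\widetilde O(mn^{3/2}/(\e')^3)=\widetilde O(n^{3/2}/\e^{11})=O(n^2)$. A union bound covers all estimates. One more block multiplication gives the output $p(v)$.
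\end{proof}

\begin{remark}
The draws need the block products only up to a constant factor, since each draw can be weighted by its actual probability. Suppose that $C$ takes $O(1)$ values and the input numbers have $O(\log n)$ bits, as in our lower bound. Grouping the entries of each vector by binary order of magnitude then reduces the task to products of $0/1$ matrices with $\widetilde O(m/\e)\le N^{0.3}$ columns. In this case fast multiplication is never applied to long numbers.
\end{remark}

\section{Barycenters for Optimal Transport}\label{sec:ot}

\subsection{The SA Approach: Stochastic Mirror Descent}

We first record the upper bound that follows from known tools.

\begin{theorem}\label{th:upper}
For $1/n\le\e\le1$, there is an $\e$-accurate SA method with $O(n\log n)$ bits of memory that uses $\widetilde O(n^2/\e^2)$ operations. With $kn$ bits, where $k$ is at least a suitable multiple of $\log n$, the cost can be reduced to $\widetilde O(n^2+n^2/(k\e^2))$.
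\end{theorem}

\begin{proof}
Run entropic mirror descent \cite[Algorithm 4]{D}. At each step, round $C$, the iterate and the new measure to multiples of $n^{-3}$, preserving total mass. Transshipment and negative-weight shortest paths on $O(n)$ vertices with polynomially bounded integer data take $\widetilde O(n^2)$ time with high probability \cite{BLN}. This gives an optimal plan and, from its residual graph, an optimal potential. After a $c$-transform the potential has oscillation $O(1)$, and it is an $O(n^{-2})$-subgradient of the unrounded cost.

After $m$ steps the averaged iterate has expected error $O(\sqrt{\log n/m}+n^{-2})$ \cite{NJLS}. Take $m=O(\e^{-2}\log n)$ and apply Markov's inequality. The state consists of the sum of the potentials and the sum of the rounded iterates.

With $kn$ bits, collect $\Omega(k/\log n)$ rounded measures. Then read $C$ once into scratch memory and perform their updates in turn.
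\end{proof}

\subsection{The SA Approach: Lower Bound}

Call $C$ a \emph{$\{1,2\}$-metric} if its diagonal is zero and its other entries lie in $\{1,2\}$. For every $r\ge1$ such a matrix is the $r$-th power of a metric. The next theorem therefore applies to Wasserstein distances of every order.

\begin{theorem}\label{th:lower}
There is an absolute constant $c$ with the following property. Let $S=kn$ with $k\ge1$, and put $\Gamma=e^{\sqrt{\log k}}\log n$. Suppose that $\e\ge1/n$ and $k\Gamma^c\le\min\{n,\e^{-2}\}$. If a one-pass method with memory $S$ is $\e$-accurate for all $\{1,2\}$-metrics on $n$ points and all $\PP$, then its cost satisfies
\[
T\ge\frac{n^2}{k\,\e^2\,\Gamma^c}.
\]
In particular, SA methods need $\widetilde\Omega(n^2/\e^2)$ operations for $1/n\le\e\le1/\mathrm{polylog}\,n$.
\end{theorem}

We build a random WB problem whose measures encode the observations \eqref{eq:obs}. We may assume that $T\le n^4$, and we put $m=T$.

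\textbf{Parameters.}
Let $L,h,\Lambda$ be as in Section~\ref{sec:masked}, and let $g=\lceil kL^6\rceil$. By Behrend's theorem \cite{Behrend}, for some $t\le ge^{O(\sqrt{\log g})}$ there is a set $D\subseteq[t]$ of size $g$ with no nontrivial three-term arithmetic progression. Put
\[
w=\Bigl\lfloor\frac{n}{tL^3}\Bigr\rfloor,\qquad \ell=gw,\qquad K=\Bigl\lfloor\frac{\ell}{10h}\Bigr\rfloor,\qquad \rho=\frac{200\,\e n}{K}.
\]
For large $c$ we have, with exponents that do not depend on $c$,
\begin{equation}\label{eq:sizes}
w\ge\frac{n}{k\Gamma^{O(1)}},\qquad K\ge\frac{n}{\Gamma^{O(1)}},\qquad \rho\le\e\,\Gamma^{O(1)},\qquad t\ell\ge\frac{SL^3}{2}.
\end{equation}
Hence \eqref{eq:par} holds. We label the rows of the table by $(j,r)\in[h]\times[t]$ and its columns by $(d,u)\in D\times[w]$.

\textbf{A signed directed graph.}
The graph has $K$ sources and $h$ modules. Each module has entrances and exits labeled by $[2t]\times[w]$, and middle vertices labeled by $[3t]\times[w]$. For each $(j,r,d)$, draw an independent uniform permutation $\varphi=\varphi_{jrd}$ of $[w]$. For every $u\in[w]$, give module $j$ the arcs
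\begin{equation}\label{eq:arcs}
\text{entrance }(r+d,u)\ \longrightarrow\ \text{middle }(r+2d,\varphi(u))\ \longrightarrow\ \text{exit }(r+d,u).
\end{equation}
The first arc has sign $s((j,r),(d,u))$. All other arcs of the graph have sign $+1$.

Join the sources to the entrances of module $1$, and the exits of each module to the entrances of the next, by Bene\v s networks \cite{Benes}. Such a network has size $O(twL)$ and realizes any partial injection from its inputs to its outputs by vertex-disjoint paths. We subdivide every network arc, so that these paths form an induced subgraph. The whole graph has $O(n/L)$ vertices.

\textbf{The metric.}
For each source $a$, take points $x_{a,+}$ and $x_{a,-}$. For each other vertex $v$ and each sign $\sigma$, take points $x_{v,\sigma}$, $y_{v,\sigma}$ and $y'_{v,\sigma}$. Add dummy points to reach $n$. The following pairs are at distance $1$, and all other pairs of distinct points are at distance $2$:
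\begin{itemize}
\item $x_{a,+}$ and $x_{a,-}$, for each source $a$;
\item $x_{v,\sigma}$ and each of $y_{v,\sigma}$, $y'_{v,\sigma}$;
\item $x_{v,\sigma}$ and $y_{v',\sigma\sigma'}$, for each arc $v\to v'$ of sign $\sigma'$.
\end{itemize}
Divide the $x$-points into \emph{cells}: each source pair is a cell, and each other $x$-point is a cell by itself. Let $M\le n$ be the number of cells, and call mass $1/M$ a \emph{unit}. A measure $p$ is \emph{balanced} if it gives one unit to each cell. For such $p$, write $p_a(\sigma)=Mp(x_{a,\sigma})$. Let $q^+$ and $q^-$ be the balanced measures with all source mass on the sign $+$ and on the sign $-$, respectively.

\textbf{The population.}
Take the addresses and observations of one step, and omit the index $\tau$. Call $a\in[K]$ \emph{retained} if $c_{aj}\ne c_{a'j}$ for all $a'\ne a$ and all $j$. This event has the same probability $\kappa\ge1-hK/\ell\ge1/2$ for all $a$.

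Route vertex-disjoint paths from the retained sources through all modules, using a fixed routing rule in the networks. If the $j$-th row address is $(j,r)$ and $c_{aj}=(d,u)$, then path $a$ crosses module $j$ along \eqref{eq:arcs}. It ends at an exit $v_a$ of module $h$, and the product of its signs is $\chi_a$.

A vertex is \emph{active} if it lies on a path, or if it is a middle vertex $(r+2d,u')$ of module $j$, where $(j,r)$ is the row address, $d\in D$ and $u'\in[w]$. The active set depends only on the addresses. The \emph{signal measure} $q$ has one unit
\begin{itemize}
\item on $y_{v,\sigma}$ for each active non-source $v$, and on $y'_{v,\sigma}$ for each inactive non-source $v$, for both signs $\sigma$;
\item on $y'_{v_a,z_a}$ for each retained $a$, and on a fixed dummy point for each other $a$.
\end{itemize}
The population $\PP$ gives $q^+$, $q^-$ and a random signal measure with probabilities $2/5$, $2/5$ and $1/5$. It depends on $s$ and $\theta$, but not on the permutations.

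\begin{lemma}\label{lm:decode}
There is a map $(p,C)\mapsto\hat\theta\in\{\pm1\}^K$ such that $W(p)-W(p^*)\le\e$ implies that $\hat\theta$ and $\theta$ differ in at most $K/10$ coordinates.
\end{lemma}

\begin{proof}
We first check that every arc between active vertices belongs to a path. In the networks this follows from the subdivision. In a module with row address $r$, consider an arc between an active entrance or exit $(r+d,u)$ and an active middle vertex $(r+2d',u')$. By \eqref{eq:arcs}, $2d'-d\in D$. Since $D$ has no progression, $d'=d$. Then $u'=\varphi_{jrd}(u)$, and the arc lies on the path through that entrance or exit.

Let $p$ be balanced and let $q$ be a signal measure. Their supports are disjoint, so $W(p,q)$ equals $2$ minus the largest mass that can be moved along pairs at distance $1$. For inactive $v$, the only neighbor of $y'_{v,\sigma}$ is $x_{v,\sigma}$. By an exchange argument, some optimal plan matches these two points completely. Remove them. The points of active vertices outside the paths now form isolated matched pairs. Each retained source leaves two chains
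\[
x_{a,\sigma}-y-x-y-\dots-y-x_{v_a,\sigma\chi_a},\qquad\sigma=\pm1 .
\]
Every point of a chain except the first carries one unit. The chain with $\sigma\chi_a=z_a$ has an extra unit of demand at its end, so its source mass can be absorbed by shifting mass along the chain. The other chain has no spare demand. Since $z_a\chi_a=\theta_a\eta_a$,
\[
W(p,q)=1+\frac KM-\frac1M\sum_{a\text{ retained}}p_a(\theta_a\eta_a).
\]
Also $W(p,q^+)+W(p,q^-)=K/M$. Take expectations and compare with the balanced measure whose source masses lie on the signs $\theta_a$. For balanced $p$ this gives
\begin{equation}\label{eq:excess}
W(p)-W(p^*)\ge\frac{\kappa\rho}{5M}\sum_ap_a(-\theta_a)\ge\frac{20\e}{K}\sum_ap_a(-\theta_a).
\end{equation}

Now let $p$ be arbitrary. Glue optimal plans into a random triple $(X,X^+,X^-)$ with marginals $p,q^+,q^-$. Let $\beta$ be the probability that the three points do not lie in a common cell. On that event $C(X,X^+)+C(X,X^-)\ge2$: either $X^+$ and $X^-$ lie in different cells, or $X$ differs from both. If the three points lie in a common source cell, the sum is at least $1$. Hence
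\[
W(p,q^+)+W(p,q^-)\ge K/M+\beta .
\]
Replace $X$ by $X^+$ on the exceptional event, and let $p'$ be the resulting law. It is balanced and depends only on $p$ and $C$. Moreover $W(p',q)\le W(p,q)+2\beta$ for all $q$, so $W(p')\le W(p)-\frac25\beta+\frac15\cdot2\beta=W(p)$.

By \eqref{eq:excess}, $\sum_ap'_a(-\theta_a)\le K/20$. Take $\hat\theta_a$ to be a sign with $p'_a(\hat\theta_a)\ge1/2$.
\end{proof}

An entry of $C$ is either fixed in advance or associated with one test $\varphi_{jrd}(u)=u'$. If the test is false, the entry is $2$. If it is true, the entry is determined by $s((j,r),(d,u))$, and we say that this table entry is \emph{found}.

\begin{lemma}\label{lm:search}
With probability at least $0.99$, the following holds for every step and every state. The method, started at that step in that state, needs more than $Sw/64$ reads of $C$ to find $S$ distinct table entries.
\end{lemma}

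\begin{proof}
Fix $s$, the measures and the tape. The permutations remain independent and uniform. Fix also a starting step and state, and put $R=\lfloor Sw/64\rfloor$. Suppose we specify which $S$ of the first $R$ reads are the first to find new entries. This determines the run up to the last of these reads, and hence determines $S$ distinct tests that must be true.

They are all true with probability at most $(e/w)^S$, because $w(w-1)\cdots(w-b+1)\ge(w/e)^b$ for $b\le w$. The probability of finding $S$ entries within $R$ reads is therefore at most
\[
\binom RS\Bigl(\frac ew\Bigr)^S\le\Bigl(\frac{e^2}{64}\Bigr)^S\le8^{-S}.
\]
A union bound over the $m2^S$ starts finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Run the method on the random problem above, adding idle steps so that there are $m$ in all. Condition on the permutations, the tape, and the choices among $q^+$, $q^-$ and a signal measure. The method then becomes a reader in the sense of Section~\ref{sec:masked}. It builds each measure from the addresses and observations, and it reads a table entry only when that entry is found.

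By Lemma~\ref{lm:search}, with probability at least $0.99$ the run has at most
\[
J=\lfloor64T/(Sw)\rfloor+1
\]
epochs. Apply the output rule and Lemma~\ref{lm:decode} to the state $Z$ after $J$ epochs. With probability at least $0.6$, the result is within Hamming distance $K/10$ of $\theta$.

The vector $\theta$ is independent of $s$, the addresses and the variables on which we conditioned. If $Z$ were conditionally independent of $\theta$ given all of these, the same event would have probability at most $e^{-0.32K}$, by Hoeffding's inequality. By data processing, the conditional mutual information is thus at least $0.6\cdot0.32K-\log2\ge K/6$. Theorem~\ref{th:info} now gives
\[
J\ge\frac{K}{306\,\rho^2SL}\ge\frac{1}{k\e^2\Gamma^{O(1)}} .
\]
For large $c$ the right-hand side exceeds one. Hence $J\ge2$ and $T\ge SwJ/128$. By \eqref{eq:sizes},
\[
T=\Omega\Bigl(\frac{Kw}{\rho^2L}\Bigr)\ge\frac{n^2}{k\,\e^2\,\Gamma^{O(1)}} .\qedhere
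\]
\end{proof}

\subsection{The SAA Approach}

\begin{theorem}\label{th:saa}
For $n^{-1/25}\le\e\le1$, the entropy-regularized SAA with $O(\e^{-2}\log n)$ measures has an $\e$-accurate implementation that uses $n^{2+o(1)}/\e$ operations, for all $C$ and $\PP$.
\end{theorem}

\begin{proof}
Scale to $\|C\|_\infty\le1$ and use \eqref{eq:gamma}. We follow the stability argument of \cite{SSSS}. By \eqref{eq:semidual}, the empirical objective is $\gamma$-strongly convex in the $\ell_1$-norm. Replacing one measure changes it by a $(1/m)$-Lipschitz function, and so moves $\hat p$ by at most $1/(\gamma m)$.

Exchanging a sampled measure with an independent copy now shows that the expected regularized excess risk of $\hat p$ is at most $1/(2\gamma m)$. The output of Theorem~\ref{th:entropic} therefore satisfies
\[
\E W(p)-W(p^*)\le\frac1{2\gamma m}+2\gamma\log n+\frac\e4+\frac1n\le\e .
\]
Replace $\e$ by $\e/3$ and apply Markov's inequality.
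\end{proof}

\subsection{Comparison of the Two Approaches}

\begin{table}[ht]
\centering
\caption{Total complexity of problem \eqref{eq:wb}, in the ranges of $\e$ and $k$ stated in the theorems.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
\textbf{Method}&\textbf{Source}&\textbf{Complexity}\\
\midrule
Mirror descent with an LP solver (SA)&\cite{D}&$\widetilde O(n^3/\e^2)$\\
Dual extrapolation with a penalty (SAA)&\cite{D,DT}&$\widetilde O(n^2/\e^5)$\\
\midrule
Mirror descent with the solver of \cite{BLN} (SA)&Theorem~\ref{th:upper}&$\widetilde O(n^2/\e^2)$\\
Every SA method&Theorem~\ref{th:lower}&$\widetilde\Omega(n^2/\e^2)$\\
Every one-pass method with $kn$ bits&Theorem~\ref{th:lower}&$\widetilde\Omega\bigl(n^2/(k^{1+o(1)}\e^2)\bigr)$\\
Entropy-regularized SAA&Theorem~\ref{th:saa}&$n^{2+o(1)}/\e$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} collects the bounds. Let $\e=n^{-a}$ with $0<a\le1/25$. The best SA method then has worst-case complexity $n^{2+2a+o(1)}$, while the SAA needs at most $n^{2+a+o(1)}$. So the reversal proposed in \cite{D} holds against every step size rule and every inner solver. A one-pass method can match this SAA only with at least $n^{1-o(1)}/\e$ bits of memory. To read the cost matrix only $n^{o(1)}$ times over, it needs $n^{1-o(1)}/\e^2$ bits, which is essentially enough to hold the whole sample.

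The result has three limits. The memory bound includes any structure precomputed from $C$ other than element-wise functions of it. The hard metrics are specially constructed, and structured costs such as those on grids may behave differently. Finally, the SAA bound relies on fast matrix multiplication and is asymptotic, and we do not know whether its factor $1/\e$ is necessary.

\end{document}
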